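\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\title[Optimal Sampling over a Range of Target Populations]{Optimal Treatment-Based Sampling and Efficient Estimation over an Arbitrary Range of Target Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under treatment-based sampling, the average treatment effect is identified as a function of the population shares of the strata. Song and Yu (2022) estimate this function efficiently when the strata are finite in number and the design is given, and they find the best design for a single share vector. We allow a continuum of strata, any fixed range of target populations, and any sequential sampling rule. We show that the local asymptotic minimax risk in the supremum norm is exactly $\kappa/\sqrt n$, where $\kappa\in(0,\infty]$ is the smallest expected supremum of the efficient Gaussian process over all designs. A two-stage scheme attains this risk. Its guarantee holds with a factor $1+o(1)$ uniformly over all ranges, without an entropy, Donsker or tightness condition. We assume unconfoundedness, covariates on a cube with conditional densities bounded above and below, more than two conditional moments, H\"older continuous stratum effects, and propensity and regression functions whose smoothness adds up to more than half the dimension. The design results also require continuous, nonsingular score variances. The lower bound holds at laws with a smooth covariate density and a continuous, positive outcome variance. Our procedures establish attainability and are not meant for computation.

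\medskip
\noindent\textsc{Key words.} Treatment-Based Sampling; Optimal Sampling Designs; Sequential Sampling; Semiparametric Efficiency; External Validity; Generic Chaining
\end{abstract}

\maketitle

\section{Introduction}

A program evaluation is often expected to inform decisions about populations whose composition is not known when the data are collected. If the sample is stratified on treatment status and other characteristics, the data reveal the effect within each stratum but not the weights that the strata deserve. The researcher is left with a range $A$ of plausible target populations, and with a function $p\mapsto\tau(p)$ that gives the average treatment effect in each of them. She has to decide both how to sample and how to estimate this function.

Song and Yu (2022) address these questions for finitely many strata. Their Theorem 4.2, on which their confidence sets and their analysis of external validity rest, gives an estimator that converges weakly to the efficient Gaussian process $G_q$ under a given design $q$. The range is a compact set in the interior of a finite-dimensional simplex. Their Corollary 4.1 gives the best design when the range is one known point and the stratum variances are known. This leaves open how accurately the whole function can be learned once the design is also a choice. It also excludes stratification on a variable such as location or income, where the range is infinite-dimensional and a tight Gaussian limit may not exist.

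In this paper, we determine the best attainable accuracy for every range. Under regularity conditions on the law of the data within strata (Assumptions \ref{a1}--\ref{a3}), the local asymptotic minimax value of $\sqrt n\,\E\sup_{p\in A}|\hat\tau(p)-\tau(p)|$, over all estimators and all sequential sampling rules, is
\[
\kappa=\min_q\ \E\sup_{p\in A}|G_q(p)|.
\]
The minimum is over all probability measures on the strata. In particular, uniform estimation at the root-$n$ rate is possible if and only if some design makes the efficient process bounded. For instance, if the share of the $j$-th of infinitely many groups is only known to lie in $[0,b_j]$, it is possible exactly when $\sum_jb_j^{2/3}<\infty$.

The main step is a version of Song and Yu's theorem in which the constants depend on neither the range nor the design. For any $A$ and $q$, we construct an estimator whose scaled maximal error is no larger than $\sup_A|G_q|$, in the sense of every increasing Lipschitz loss, up to a vanishing fraction of the Gaussian width of $A$. When $G_q$ is tight, the same estimator converges weakly to $G_q$. The uniformity allows us to use a design that has been estimated from a pilot sample. That design is random, changes with $n$, and need not have a density. The uniformity also yields confidence bands and anti-confidence sets for ranges that grow with $n$.

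Two limitations should be noted. The estimator takes as input a sequence of partitions whose existence follows from Talagrand's theorem, and the relative error in our upper bound is of order $1/\log\log n$. We therefore offer it as a proof of attainability, and report no simulations. Moreover, while the upper bounds allow the range to vary with $n$, the lower bound is for a fixed range.

Our work draws on several literatures. Heckman and Todd (2009) and Hahn, Ham, Ridder and Sheng (2024) study scalar effects in samples stratified on treatment. Vilfort (2026) studies inference over a class of weights applied to a finite vector of estimates. Efficient estimation of function-valued treatment parameters is usually carried out under entropy conditions, as in Belloni et al.\ (2017). The closest results without such conditions concern means of a class of functions. Mendelson and Zinn (2006) truncate the increments of a chain and obtain a central limit theorem for every pregaussian class. They also bound the error by a constant multiple of the Gaussian width, and Bartl and Mendelson (2025) obtain a bound of this order by applying robust mean estimators to the increments. We use both ideas. Those error bounds lose an unspecified constant factor, and our comparison argument removes that loss. On the design side, Hahn, Hirano and Karlan (2011) propose a two-stage design for a scalar effect, and Armstrong (2022) shows that sequential designs cannot improve on the optimized bound for a finite-dimensional parameter. Katz-Samuels et al.\ (2020) use the Gaussian width as a design criterion in linear bandits, with guarantees up to constant and logarithmic factors. We do not know of an earlier published result that gives the exact constant for an arbitrary infinite-dimensional range and a freely chosen design.

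Three further ideas are borrowed. Replacing a cluster of Gaussian variables by one representative and a deterministic shift is due to De et al.\ (2024); see also Nadimpalli (2026). We apply it recursively to a non-Gaussian process. Lindeberg's method with a smoothed maximum is used by Chernozhukov, Chetverikov and Kato (2013), among others. Fitting undersmoothed nuisance functions on separate subsamples follows Newey and Robins (2018). Our smoothness condition is the one known for a scalar effect from Robins et al.\ (2008) and Liu et al.\ (2017), and we claim no novelty for it.

Section \ref{s2} describes the sampling problem and the procedures. Section \ref{s3} states the results and gives two examples, and Section \ref{s4} concludes. All proofs are in the Appendix.

\section{Estimating Treatment Effects over a Range of Populations}\label{s2}

\subsection{Sampling Schemes and Identification}

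Let $D\in\{0,1\}$ be the treatment, $Y=DY_1+(1-D)Y_0$ the outcome, and $X=(V,W)$ the covariates. We take $V\in[0,1]^{d_V}$ with $d_V\ge1$. The variable $W$ takes values in $\W$, a finite union of disjoint copies of $[0,1]^{d_W}$. The case $d_W=0$ is that of finitely many strata. Put $d_X=d_V+d_W$.

A \emph{stratum} is a value of $S=(D,W)$. When the researcher selects the stratum $s$, she observes a fresh draw of $(Y,V)$ from an unknown law $K(\cdot|s)$. A \emph{sampling scheme} selects each $S_i$, $i\le n$, as a possibly randomized function of the earlier observations. A \emph{design} $q$ and a \emph{target population} $p$ are probability measures on the strata. We write $q_d$ and $p_d$ for their restrictions to $\{D=d\}$, viewed as measures on $\W$. A \emph{range} $A$ is any nonempty set of target populations, and $\|\cdot\|_A$ is the supremum norm over $A$.

Let $\gamma_d(v|w)$ be the density of $V$ in the stratum $(d,w)$, and define
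\[
\beta_d(x)=\E[Y|D=d,X=x],\qquad e_d=\frac{\gamma_d}{\gamma_0+\gamma_1},\qquad a_d=\frac1{e_d},
\]
and $\theta_d(w)=\E[\beta_1(X)-\beta_0(X)|S=(d,w)]$. Thus $e_d$ is the propensity score when both arms are sampled equally. We maintain that all populations share the law of $(Y_0,Y_1,V)$ given $S$, and that $(Y_0,Y_1)$ is independent of $D$ given $X$. The average treatment effect in $p$ is then
\[
\tau(p)=\int\theta_0\,dp_0+\int\theta_1\,dp_1 .
\]
The effect on the treated is $\tau(p(\cdot|D=1))$, so it is covered by changing the range.

For an observation with $D=d$, define the score $\eta=(\eta_0,\eta_1)$ by
\begin{equation}\label{eta}
\begin{aligned}
\eta_d&=(2d-1)\{Y-\beta_{1-d}(X)\}-\theta_d(W),\\
\eta_{1-d}&=(2d-1)\{a_d(X)-1\}\{Y-\beta_d(X)\}.
\end{aligned}
\end{equation}
It satisfies $\E[\eta|S]=0$. Let $M_d(w)=\E[\eta\eta^\top|S=(d,w)]$.

Given a design, let $\mu=q_0\wedge q_1$ be the largest measure below both $q_0$ and $q_1$. Put $u(d,w)=(d\mu/dq_d)(w)\in[0,1]$ and $\xi=u(S)\eta$. For $g:\W\to\R^2$, write $\|g\|$ and $\|g\|_1$ for the norms in $L_2(\mu)$ and $L_1(\mu)$. Let $G$ be the centered Gaussian process on $L_2(\mu;\R^2)$ with covariance
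\begin{equation}\label{cov}
\E\,G(g)G(g')=\E_q[(g(W)\cdot\xi)(g'(W)\cdot\xi)]=\sum_d\int u(d,w)\,g^\top M_d\,g'\,d\mu ,
\end{equation}
and let $\mathbb B$ be the one whose covariance is the inner product of $L_2(\mu;\R^2)$. We say that $q$ \emph{covers} $A$ if $f_p=(dp_0/d\mu,dp_1/d\mu)$ exists and is square integrable for every $p\in A$. In that case we set $G_q(p)=G(f_p)$ and\footnote{We use separable versions, so that an expected supremum is the supremum of the expected maxima over finite sets.}
\[
\rho(q)=\E\|G_q\|_A,\qquad \Gamma(q)=\E\sup_{p\in A}|\mathbb B(f_p)|.
\]
Otherwise we set $\rho(q)=\Gamma(q)=\infty$. Finally, $\kappa=\inf_q\rho(q)$.

The \emph{width} $\Gamma(q)$ is known to the researcher, whereas $\rho(q)$ and $\kappa$ depend on $K$ through $M=(M_0,M_1)$. With finitely many strata, the covariance of $G_q$ is $\sum_{d,w}p(w)^\top M_d(w)\tilde p(w)/q_{d,w}$, where $p(w)=(p_{0,w},p_{1,w})$. This is the kernel in Theorem 4.1 of Song and Yu (2022).

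\subsection{Estimation under a Given Design}\label{est}

Fix $q$ and $A$ with $\Gamma=\Gamma(q)<\infty$, and put
\[
\ell=\log n,\qquad L=\lfloor\log_{16}\ell\rfloor,\qquad m=2^{4^L},\qquad n_1=n-\lceil n/\sqrt\ell\rceil .
\]
Then $\sqrt\ell/4<4^L\le\sqrt\ell$. Hence $m$ grows faster than any power of $\ell$ and more slowly than any power of $n$. The \emph{main sample} consists of $n_1$ independent draws from $q$. Steps 1 and 4 below use at most $3n/\ell$ further draws.

Let $\Lambda$ be the uniform probability on $\W$. The \emph{uniform design} draws $W\sim\Lambda$ and, independently, a fair $D$. A \emph{cell of side $h$} is a cube of the regular grid with mesh $h$, in the space of $X$ or of $W$. When $d_W=0$, a cell of $\W$ is a point. Ratios with a zero denominator are set to zero.

\medskip
\noindent(\textsc{Step 1: Pilot}) Take $\lfloor\sqrt n\rfloor$ draws from the uniform design, and use cells of side $h_0=1/\lfloor n^{1/(8d_X)}\rfloor$. On each cell of $X$, let $\hat e_d$ be the fraction of draws with $D=d$, and let $\hat\beta_d$ be the mean among them of $Y$ clipped to $[-n^{1/8},n^{1/8}]$. On each cell of $\W$, let $\hat\theta_d$ be the mean of $\hat\beta_1(X)-\hat\beta_0(X)$ among the draws with $D=d$. Substitute $(1/\hat e_d,\hat\beta_d,\hat\theta_d)$ in \eqref{eta} and project the result on the disc of radius $m$. Call it $\hat\eta$, and put $\hat\xi=u(S)\hat\eta$.

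\medskip
\noindent(\textsc{Step 2: Tree}) Let $F=\{f_p:p\in A\}$. By the majorizing measure theorem (Talagrand 2014, Theorem 2.4.1), there are increasingly fine partitions $\mathcal P_k$ of $F$, with $|\mathcal P_k|\le2^{2^k}$, such that
\[
\sup_{f\in F}\sum_{k\ge0}2^{k/2}\operatorname{diam}\mathcal P_k(f)\le C_0\Gamma .
\]
Here $\mathcal P_k(f)$ is the set containing $f$, and $C_0$ is universal. For each $f$, choose $j(f)\in\{L,\dots,2L-1\}$ so that the terms with $k=j(f),j(f)+L,j(f)+2L,\dots$ add up to at most $C_0\Gamma/L$.

The \emph{path} of $f$ starts at a root $o$ and visits these levels $k$ in turn. It ends, at a \emph{leaf}, at the first of them with $2^k\ge n/m$. Its node at level $k$ is the set $\{f'\in\mathcal P_k(f):j(f')=j(f)\}$, labeled by $k$. The paths form a finite tree. There are at most $2^{2^k}$ nodes at level $k$, and the root has at most $m$ children.

For a node $t\ne o$ at level $k$, pick $f_t\in t$ and put $\Delta_t=\operatorname{diam}t$ and $\omega_t=2^{k/2}\Delta_t$. For the root, put $f_o=0$ and $\omega_o=\Delta_o=\sup_F\|f\|$. Since $1\le\Delta_o\le2\Gamma$, the width is bounded away from zero. Along every path,
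\begin{equation}\label{path}
\sum_{t\ne o}\omega_t\le C_0\Gamma/L .
\end{equation}

\medskip
\noindent(\textsc{Step 3: Truncated weights}) For a child $b$ of $t$, let $g_b=f_b-f_t$. If $t\neq o$ is at level $k$, put $B_t=m^{-5}\Delta_t\sqrt{n/2^k}$ and
\[
\bar g_b=g_b\,\chi(|g_b|/B_t),\qquad \chi(y)=\min\{1,(\log(1/y))_+/\log m\},
\]
with $\bar g_b=0$ if $\Delta_t=0$. For the children of the root, put $B_o=m^{-5}\Delta_o\sqrt n$ and $\bar g_b=f_b1_E$. Here $E$ is the set on which $|f_{b'}|\le B_o$ for every child $b'$ of the root. It matters below that all children of a node are truncated by the same rule.

\medskip
\noindent(\textsc{Step 4: Bias corrections}) For each level $k$ in the tree, let
\[
J_k=2\lceil\ell^22^k\rceil+1,\qquad N_k=\lfloor n_1/J_k\rfloor,\qquad h_k=1/\lfloor(N_k/\ell^{14})^{1/d_X}\rfloor .
\]
Take $\lfloor n/\ell^2\rfloor$ \emph{auxiliary} draws as follows. Select a cell $I_W$ of side $h_k$ with probability proportional to $\mu(I_W)+\Lambda(I_W)$, draw $W$ uniformly from it, and draw a fair $D$. Form $J_k$ disjoint blocks. Each has $N_k$ main observations and $\lceil\ell^2\rceil+1$ auxiliary folds of the largest possible common size.

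Within a block, fit polynomials of degree $d_X$ by minimum-norm least squares on each cell of $X$ of side $h_k$. In fold $0$, regress $Y$ on $X$ in each arm to get $\tilde\beta_d$. In fold $j\ge1$, regress $1\{D=d\}$ on $X$ to get $\tilde e_{d,j}$. Put
\[
\tilde a_d=\sum_{i=0}^{\lceil\ell^2\rceil}\ \prod_{j=1}^i(1-\tilde e_{d,j}).
\]
Let $\tilde\eta$ be \eqref{eta} evaluated at $(\tilde a_d,\tilde\beta_d,\hat\theta_d)$, and let $\tilde\xi=u(S)\tilde\eta$. For a node $b$ at level $k$, average $\bar g_b(W)\cdot(\tilde\xi-\hat\xi)$ over the main observations in each block. Let $\hat R_b$ be the median of these $J_k$ averages.

\medskip
\noindent(\textsc{Step 5: Estimator}) With $b$ running over the nodes other than $o$ on the path of $f_p$, define
\[
\hat\tau^\circ(p)=\sum_d\int\hat\theta_d\,dp_d+\sum_b\Big\{\frac1{n_1}\sum_{i=1}^{n_1}\bar g_b(W_i)\cdot\hat\xi_i+\hat R_b\Big\}.
\]
The estimator $\hat\tau(p)$ is $\hat\tau^\circ(p)$ clipped to $[-n,n]$. It does not use the smoothness exponents. It is continuous in $f_p$ on each leaf, so its maximal error is measurable.

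\subsection{Choosing the Design}\label{two}

The \emph{two-stage scheme} begins with $2\lfloor\sqrt n\rfloor$ draws from the uniform design. The first half gives $\hat\eta$ as in Step 1. From the second half, compute the mean of $\hat\eta\hat\eta^\top$ in each arm $d$ and each cell of $\W$ of side $h_0$. Round the entries to multiples of $1/m$ and add $(2/m)\Id$. This gives a positive semidefinite, piecewise constant $\hat M_d(w)$.

Let $\rho(q;\hat M)$ be $\rho(q)$ computed with $\hat M$ in \eqref{cov}. Choose $\hat q$ with $\rho(\hat q;\hat M)\le(1+1/n)\inf_q\rho(q;\hat M)$. Since $\hat M$ has finitely many possible values, the choice is measurable. In the second stage, apply Section \ref{est} with the design $\hat q$ and the remaining budget. If $\Gamma(\hat q)=\infty$, report zero. We denote the result by $\hat\tau^*$.

\section{Asymptotic Theory}\label{s3}

\subsection{Efficiency under a Given Design}

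Fix $r>2$ and positive $s_1,s_2,s_3$ with $s_1+s_2>d_X/2$ and $s_3\le\min\{s_1,s_2,1\}$. H\"older norms are taken on each of the finitely many cubes. Let $\mathcal K(H)$ be the set of laws $K$ that satisfy the following assumption.

\begin{assumption}\label{a1}
For $d=0,1$:

(i) $1/H\le\gamma_d(v|w)\le H$ for all $(v,w)$;

(ii) $e_d$, $\beta_d$ and $\theta_d$ have H\"older norms of orders $s_1$, $s_2$ and $s_3$, respectively, at most $H$;

(iii) $\E[|Y|^r|D=d,X=x]\le H$ for all $x$.
\end{assumption}

The condition on $\theta_d$ is only a bound when $d_W=0$. From here on, $C$, $c$ and $n_0$ are positive constants that depend only on $H$, $r$, the exponents and the space of $X$. They never depend on $q$ or $A$.

\begin{theorem}\label{t1}
Suppose that Assumption \ref{a1} holds and that $\Gamma(q)<\infty$.

(i) For all $n\ge n_0$ and every nondecreasing $1$-Lipschitz $\phi:[0,\infty)\to\R$,
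\[
\E\,\phi\big(\sqrt n\|\hat\tau-\tau\|_A\big)\le\E\,\phi\big(\|G_q\|_A\big)+\frac{C\,\Gamma(q)}{\log\log n}.
\]

(ii) If $K$, $q$ and $A$ are fixed and $G_q$ has a tight version in $l_\infty(A)$, then $\sqrt n(\hat\tau-\tau)\rightsquigarrow G_q$ in $l_\infty(A)$.

(iii) If $q$ has a density with respect to the uniform design that is bounded above and away from zero, then (i) and (ii) also hold for an estimator computed from $n$ independent draws from $q$. In this case $n_0$ also depends on the two bounds.
\end{theorem}

With finitely many strata and positive design shares, $F$ is a bounded finite-dimensional set, so all the conditions on $q$ and $A$ hold. For $V$ on a cube, the theorem then gives the limit in Theorem 4.2 of Song and Yu (2022), with a different estimator. It does so on the whole simplex and with $r>2$ in place of $r\ge4$. It also needs only $s_1+s_2>d_V/2$, whereas their bandwidth condition requires more than $d_V$ derivatives of each nuisance function.

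\subsection{Optimal Treatment-Based Sampling}

\begin{assumption}\label{a2}
$M_d(w)\succeq\Id/H$ for all $(d,w)$.
\end{assumption}

This holds, for $H$ large enough, if $\Var(Y|D,X)$ and $\Var(\beta_1(X)-\beta_0(X)|S)$ are bounded away from zero. Since $\max_du(d,w)=1$ for $\mu$-almost every $w$, Assumptions \ref{a1} and \ref{a2} give $c\|g\|^2\le\Var G(g)\le C\|g\|^2$. By Anderson's inequality,
\begin{equation}\label{equiv}
c\,\Gamma(q)\le\rho(q)\le C\,\Gamma(q)\quad\text{for every design }q.
\end{equation}
Let $\osc_n(M)$ be the largest value of $\|M_d(w)-M_d(w')\|$ over $d$ and over $w,w'$ in a common cell of side $h_0$. It is zero when $d_W=0$, and it tends to zero when $M$ is continuous.

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold. For all $n\ge n_0$ and every range with $\kappa<\infty$, the two-stage scheme satisfies
\[
\sqrt n\,\E\|\hat\tau^*-\tau\|_A\le\Big(1+\frac C{\log\log n}+C\osc_n(M)\Big)\kappa .
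\]
\end{theorem}

We next show that no scheme does better, even locally around a given law $K_0$.

\begin{assumption}\label{a3}
$K_0$ satisfies Assumptions \ref{a1} and \ref{a2} with $H/2$ in place of $H$. Under $K_0$, the densities $\gamma_d(v|w)$ are H\"older of order $s_1$ in $(v,w)$, and $\sigma_d^2(x)=\Var(Y|D=d,X=x)$ is continuous and positive.
\end{assumption}

Let $\mathcal U_\delta$ be the set of $K\in\mathcal K(H)$ with $|dK(\cdot|s)/dK_0(\cdot|s)-1|\le\delta$ for all $s$. Define
\[
\mathcal R_n(\delta)=\inf\ \sup_{K\in\mathcal U_\delta}\sqrt n\,\E_K\|T-\tau_K\|_A ,
\]
where the infimum is over all sampling schemes with $n$ draws and all estimators $T$.

\begin{theorem}\label{t3}
Suppose that Assumption \ref{a3} holds. Fix any range $A$, and evaluate $\rho$ and $\kappa\in(0,\infty]$ at $K_0$.

(i) Some design attains $\rho(q)=\kappa$.

(ii) For all sufficiently small $\delta>0$,
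\[
\kappa\le\liminf_{n\to\infty}\mathcal R_n(\delta)\le\limsup_{n\to\infty}\mathcal R_n(\delta)\le(1+C\delta)\kappa .
\]

(iii) Suppose that, along a sequence of schemes, the empirical distribution of the strata converges weakly to $q$ in probability under $K_0$. Then any estimators $T_n$ satisfy $\liminf_n\sup_{K\in\mathcal U_\delta}\sqrt n\,\E_K\|T_n-\tau_K\|_A\ge\rho(q)$ for every $\delta>0$.
\end{theorem}

By \eqref{equiv}, whether $\kappa$ is finite depends only on the range. Part (iii) shows that the leading term in Theorem \ref{t1} cannot be reduced for the loss $\phi(y)=y$. When the strata are finite in number and $A=\{p\}$, the optimal shares are proportional to $\{p(w)^\top M_d(w)p(w)\}^{1/2}$, as in Corollary 4.1 of Song and Yu (2022).

\subsection{Bands and the Scope of External Validity}

For a benchmark $p^\circ\in A$ and a tolerance $\varepsilon>0$, Song and Yu (2022) define the scope of external validity as
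\[
A(p^\circ;\varepsilon)=\{p\in A:|\tau(p)-\tau(p^\circ)|\le\varepsilon|\tau(p^\circ)|\}.
\]
They call a random set that is contained in it with a prescribed probability an anti-confidence set. Fix $\alpha\in(0,1/2)$ and $\varsigma\in(0,1)$. Let $\hat c$ be the $1-\alpha$ quantile of $\|G_{\hat q}\|_A$, computed with $\hat M$. Put $\hat\delta=(1+\varsigma)\hat c/\sqrt n$ and
\[
\mathcal A_n=\{p\in A:|\hat\tau^*(p)-\hat\tau^*(p^\circ)|+(2+\varepsilon)\hat\delta\le\varepsilon|\hat\tau^*(p^\circ)|\}.
\]

\begin{corollary}\label{c1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $M$ is continuous. Let $A$ and $p^\circ$ vary arbitrarily with $n$, subject to $\kappa<\infty$. With probability at least $1-\alpha-o(1)$, we have $\|\hat\tau^*-\tau\|_A\le\hat\delta\le C\kappa/(\alpha\sqrt n)$ and
\[
\{p\in A:|\tau(p)-\tau(p^\circ)|+(4+2\varepsilon)\hat\delta\le\varepsilon|\tau(p^\circ)|\}\subset\mathcal A_n\subset A(p^\circ;\varepsilon).
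\]
\end{corollary}

\subsection{Two Examples}

Let $\W=[0,1]$, and suppose that Assumption \ref{a3} holds.

\medskip
\noindent\emph{Bounds on group shares.} Let $p^0,p^1,\dots$ be populations concentrated on disjoint subsets $\W_0,\W_1,\dots$ of $\W$. Given $b_j>0$ with $\sum_jb_j\le1$, let
\[
A=\Big\{p^0+\sum_{j\ge1}t_j(p^j-p^0):0\le t_j\le b_j\Big\}.
\]
The variables $\mathbb B(f_{p^j})$ are independent. The triangle inequality and the choice $t_j=b_j1\{\mathbb B(f_{p^j}-f_{p^0})>0\}$ show that $\Gamma(q)\asymp\|f_{p^0}\|+\sum_jb_j\|f_{p^j}\|$. By the Cauchy--Schwarz inequality, $\|f_{p^j}\|^2\ge1/(2\mu(\W_j))$. This is attained up to a constant by drawing $W$ within $\W_j$ as under $p^j$, with a fair $D$. H\"older's inequality now gives
\[
\kappa\asymp1+\Big(\sum_jb_j^{2/3}\Big)^{3/2}.
\]
If $b_j\asymp j^{-a}$, no sequential scheme attains the root-$n$ rate when $a\le3/2$. Shares proportional to $b_j^{2/3}$ attain it when $a>3/2$, while shares proportional to $b_j$ require $a>2$. The two-thirds power is familiar from the stratified trial designs of Manski and Tetenov (2016).

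\medskip
\noindent\emph{A range on which weighting fails.} This example adapts a classical one with independent events (see Dudley 1999). Let $q$ be uniform. Let $E_1,E_2,\dots$ be independent subsets of $[0,1]$ with measures $\pi_j=1/\log(j+2)$. Let $A$ consist of the populations with densities $1+1_{E_j}(w)-\pi_j$ relative to $q$. Apart from a common term, the $\mathbb B(f_p)$ are independent with variances $\pi_j(1-\pi_j)$. Hence $\Gamma(q)<\infty$, but there is no tight version.

Consider the infeasible estimator $\tau(p)+n^{-1}\sum_if_p(W_i)\cdot\eta_i$, which uses the true scores. By the Borel--Cantelli lemma, almost surely some $E_j$ contains exactly those $W_i$ with $\eta_{i,0}+\eta_{i,1}>0$. The maximal error is therefore at least $\E(\eta_0+\eta_1)_+-o_P(1)$, and this estimator is inconsistent. In contrast, Theorem \ref{t1} gives an estimator with risk at most $(\rho(q)+o(1))/\sqrt n$, and Theorem \ref{t3}(iii) shows that this constant is the best possible under $q$.

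\section{Conclusion}\label{s4}

Under the stated regularity conditions, the cost of not knowing the target population is summarized by one number: the expected supremum of the efficient Gaussian process under the best design. Sequential sampling cannot lower this cost, and two stages suffice to attain it, however large the range. It would be useful to find computable versions of the procedure for structured ranges, and to learn how fast the relative error can vanish.

\appendix
\section{Proofs}

Throughout, $n\ge n_0$. We use the following standard facts about centered Gaussian vectors $N,N'$ in $\R^J$ and an arbitrary $\lambda\in\R^J$.

\begin{itemize}
\item[(F1)] (Anderson 1955.) If $\Var N\preceq\Var N'$ and $\varphi\ge0$ has symmetric convex sublevel sets, then $\E\varphi(N)\le\E\varphi(N'+\lambda)$.
\item[(F2)] If $\E(N_b-N_{b'})^2\le\E(N'_b-N'_{b'})^2+\delta^2$ for all $b,b'$, then
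\[
\E\max_b(N_b+\lambda_b)\le\E\max_b(N_b'+\lambda_b)+\delta\sqrt{\log J}.
\]
For $\delta=0$ this is the Sudakov--Fernique inequality with equal means (Chatterjee 2005). The general case follows by adding independent $N(0,\delta^2/2)$ variables to the $N'_b$.
\item[(F3)] (Gaussian concentration.) If all the variances are at most $\sigma^2$, then $\max_b(N_b+\lambda_b)$ is within $\sigma\sqrt{2y}$ of its mean with probability at least $1-2e^{-y}$.
\end{itemize}

We also use the inequality of Freedman (1975). A martingale with increments bounded by $B$, and with conditional variances summing to at most $\sigma^2$, is within $C(\sigma\sqrt y+By)$ of its mean with probability at least $1-2e^{-y}$.

For any integrable function $\varphi$ of one observation, the definition of $u$ gives
\begin{equation}\label{change}
\E_q[u(S)\varphi]=\sum_d\int\E[\varphi|S=(d,w)]\,\mu(dw).
\end{equation}
Together with $u^2\le u$, this is why no constant below depends on $q$.

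\subsection{The Nuisance Estimators}

\begin{lemma}\label{l1}
With probability at least $1-n^{-3}$, the pilot satisfies
\[
\sup_{d,w}|\hat\theta_d(w)-\theta_d(w)|\le n^{-c}\quad\text{and}\quad\sup_s\E[|\hat\eta-\eta|^2|S=s]\le m^{-c},
\]
where the expectation is over a new observation.
\end{lemma}

\begin{proof}
There are $O(n^{1/8})$ cells. By Bernstein's inequality, each has at least $cn^{3/8}$ draws in each arm, outside an event of probability $n^{-4}$. Condition on the relevant regressors and apply Hoeffding's inequality. Outside an event of probability $Cne^{-c\ell^2}$, all the cell means of clipped outcomes, of treatment indicators and of $\beta_1(X)-\beta_0(X)$ are within $C\ell n^{-1/16}$ of their conditional means. Clipping causes a bias of at most $Cn^{-1/8}$, and $e_d,\beta_d,\theta_d$ vary by at most $Ch_0^{s_3}$ on a cell. Since $e_d\ge c$, the errors of $1/\hat e_d$, $\hat\beta_d$ and $\hat\theta_d$ are uniformly at most $n^{-c}$.

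Before projection, the estimated score is thus within $Cn^{-c}(1+|Y|)$ of $\eta$. The projection is a contraction, and it moves $\eta$ by at most $|\eta|1\{|\eta|>m\}$. The conditional second moment of this quantity is at most $Cm^{2-r}$.
\end{proof}

Until the proof of Theorem \ref{t1}, we condition on a pilot with these properties. By \eqref{change},
\begin{equation}\label{score}
\E_q(g\cdot(\hat\xi-\xi))^2\le Cm^{-c}\|g\|^2,\qquad \E_q(g\cdot\hat\xi)^2\le C\|g\|^2 .
\end{equation}
Define $R(g)=\int g\cdot(\theta-\hat\theta)\,d\mu-\E_q[g\cdot\hat\xi]$, where $\theta=(\theta_0,\theta_1)$.

\begin{lemma}\label{l2}
With probability at least $1-n^{-3}$, along every path,
\[
\sum_b|\hat R_b-R(\bar g_b)|\le C\ell^{-3/4}\Gamma/\sqrt n .
\]
\end{lemma}

\begin{proof}
We may assume $s_1,s_2\le d_X$, since lowering them to $d_X$ preserves $s_1+s_2>d_X/2$. Fix a level $k$, a block and $g\in L_2(\mu;\R^2)$. Write $N=N_k$ and $h=h_k$, and let $N'\asymp N/\ell^4$ be the size of a fold. Since $2^k\le2^Ln/m$, we have $N\ge\sqrt m$. Consequently,
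\begin{equation}\label{hh}
h^{2s_1}+h^{2s_2}\le\ell^{-10},\qquad h^{2(s_1+s_2)}\le\ell^{-6}/N .
\end{equation}

\emph{The fits.} For a cell $I=I_V\times I_W$, put $\nu_I=N'h^{d_V}(\mu(I_W)+\Lambda(I_W))\ge c\ell^{10}$. In the auxiliary sample, $P(D=d|X)=e_d(X)$. In each arm, the density of $X$ on $I$ lies between constant multiples of $\nu_I/(N'h^{d_X})$. Rescale the monomials to the cell and apply Bernstein's inequality to each entry of their Gram matrix. With probability $1-o(1)$, every regression on every cell $I$ uses at most $C\nu_I$ points and has an unnormalized Gram matrix $\succeq c\nu_I\Id$.

Condition on the covariates in all folds and the treatments in fold $0$, and suppose that this event holds. Fits from different folds or different cells are now independent. A fitted value at $x\in I$ is a weighted sum of responses. The weights reproduce polynomials and are at most $C/\nu_I$ in absolute value. By Taylor's theorem, $\tilde\beta_d(x)$ has bias at most $Ch^{s_2}$, and $\tilde e_{d,j}(x)$ has bias at most $Ch^{s_1}$. Both have variance at most $C/\nu_I$.

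The factors $1-\tilde e_{d,j}(x)$ are independent and have $L_2$ norms at most $1-c$. Telescoping shows that the product of $i$ of them, as an estimator of $(1-e_d(x))^i$, has bias at most $Ci(1-c)^{i-1}h^{s_1}$. Its $L_2$ error is at most $Ci(1-c)^{i-1}(\nu_I^{-1/2}+h^{s_1})$. We have $a_d=\sum_{i\ge0}(1-e_d)^i$, and the omitted terms add up to at most $Ce^{-c\ell^2}\le h^{s_1}$. Hence
\[
|\E\tilde a_d(x)-a_d(x)|\le Ch^{s_1},\qquad \E(\tilde a_d(x)-a_d(x))^2\le C(\nu_I^{-1}+h^{2s_1}).
\]

\emph{One block.} Use \eqref{eta}, \eqref{change} and $\gamma_{1-d}=(a_d-1)\gamma_d$. Given the fits, the mean of $g\cdot(\tilde\xi-\hat\xi)$ is $R(g)+Q_0-Q_1$, where
\[
Q_d=\iint g_{1-d}(w)\,(\tilde a_d-a_d)(\tilde\beta_d-\beta_d)\,\gamma_d\,dv\,\mu(dw)
\]
and $g_0,g_1$ are the coordinates of $g$. Since $\tilde a_d$ and $\tilde\beta_d$ are independent, $|\E Q_d|\le Ch^{s_1+s_2}\|g\|$. The contributions of different cells to $Q_d$ are independent. By the inequalities of Minkowski and Cauchy--Schwarz, that of $I$ has second moment at most
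\[
C\,h^{d_V}\mu(I_W)\,(\nu_I^{-1}+h^{2s_1})(\nu_I^{-1}+h^{2s_2})\iint_I|g|^2dv\,d\mu .
\]
Now $h^{d_V}\mu(I_W)\le\min\{1,\nu_I/N'\}$. Summing over cells and using \eqref{hh}, we get $\E Q_d^2\le C\ell^{-6}\|g\|^2/N$.

The bounds on the fits also give $\E[|\tilde\eta-\eta|^2|S]\le C\ell^{-10}$. With \eqref{score}, the sampling error of the block average has second moment at most $C\ell^{-10}\|g\|^2/N$. By Chebyshev's inequality, the block average is within $\ell^{-2}\|g\|/\sqrt N$ of $R(g)$ with probability at least $0.99$. This probability accounts for the event on the Gram matrices.

\emph{The medians.} The blocks of a level are independent. The median therefore violates this bound with probability at most $2^{J_k}(0.01)^{J_k/2}\le e^{-J_k}$. Moreover, $\sum_k2^{2^k}e^{-J_k}\le n^{-3}$. Outside the exceptional events, a child $b$ of $t$ at level $k$ satisfies
\[
|\hat R_b-R(\bar g_b)|\le C\ell^{-1}2^{k/2}\Delta_t/\sqrt n\le C\ell^{-1}2^L\omega_t/\sqrt n .
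\]
Sum along the path, using \eqref{path}, $\omega_o\le2\Gamma$ and $2^L\le\ell^{1/4}$.
\end{proof}

\subsection{Comparison with the Gaussian Process}

\begin{lemma}\label{l3}
Let $x_1,\dots,x_n$ be i.i.d.\ centered vectors in $\R^J$ with $|x_{ib}|\le B$ and $n\E x_{ib}^2\le\sigma^2$. Let $N$ be centered Gaussian with the covariance of $\sum_ix_i$. For $\lambda\in\R^J$, $0<\vartheta\le1/B$ and $y>0$, with probability at least $1-2e^{-y}$,
\[
\max_b\Big(\sum_ix_{ib}+\lambda_b\Big)\le\E\max_b(N_b+\lambda_b)+C\Big(\frac{\log J}\vartheta+\vartheta^2B\sigma^2+\sigma\sqrt y+By\Big).
\]
\end{lemma}

\begin{proof}
The function $\Xi(z)=\vartheta^{-1}\log\sum_be^{\vartheta(z_b+\lambda_b)}$ is within $\vartheta^{-1}\log J$ of $\max_b(z_b+\lambda_b)$. Its gradient $\pi(z)$ is a probability vector. For a vector $x$, put $\bar x=\sum_b\pi_b(z)x_b$. Jensen's inequality gives
\begin{equation}\label{tilt}
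\pi_b(z+sx)\le\pi_b(z)e^{\vartheta|x_b-\bar x|},\qquad0\le s\le1 .
\end{equation}

The third derivative of $s\mapsto\Xi(z+sx)$ is $\vartheta^2$ times the third central moment of $x$ under $\pi(z+sx)$. Its absolute value is thus at most $8\vartheta^2\sum_b\pi_b(z)|x_b|^3e^{\vartheta|x_b-\bar x|}$. For $x=x_i$, this has mean at most $C\vartheta^2B\sigma^2/n$. The same holds for a Gaussian vector with the covariance of $x_i$, because its coordinates have standard deviations at most $\min\{B,\sigma/\sqrt n\}$. Replacing the summands one at a time, we obtain $|\E\Xi(\sum_ix_i)-\E\Xi(N)|\le C\vartheta^2B\sigma^2$.

Next, let $z=\sum_{j\ne i}x_j$ and $\delta_i=\Xi(z+x_i)-\Xi(z)$. Then $|\delta_i|\le B$, and $\delta_i^2\le e^2\sum_b\pi_b(z)x_{ib}^2$ by \eqref{tilt}. The $i$-th increment of the Doob martingale of $\Xi(\sum_jx_j)$ equals $\E[\delta_i|x_1,\dots,x_i]-\E[\delta_i|x_1,\dots,x_{i-1}]$. It is bounded by $2B$, and its conditional variance is at most $e^2\sigma^2/n$. Freedman's inequality completes the proof.
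\end{proof}

For each node $b\neq o$, define
\[
Z_b=n_1^{-1/2}\sum_{i=1}^{n_1}\big(\bar g_b(W_i)\cdot\hat\xi_i-\E_q[\bar g_b\cdot\hat\xi]\big).
\]
Define deterministic shifts by $\lambda_t=0$ at the leaves and, at the other nodes $t\neq o$, by
\[
\lambda_t=\E\max_{b\text{ child of }t}\{G(g_b)+\lambda_b\}.
\]
The next lemma shows that the same shifts bound the empirical sums from above and the Gaussian sums from below.

\begin{lemma}\label{l4}
There are nonnegative random variables $\zeta,\zeta'$, with means at most $C$, such that the following hold for every child $b$ of the root.

(i) The sum of the $Z_t$ along any path from $b$ to a leaf, with $b$ excluded, is at most $\lambda_b+\zeta\Gamma/L$ in absolute value.

(ii) For either sign, $\max_t\pm G(f_t-f_b)\ge\lambda_b-\zeta'\Gamma/L$, where $t$ runs over the leaves below $b$.
\end{lemma}

\begin{proof}
Fix a node $t\neq o$ at level $k$ that is not a leaf. We may assume $\Delta_t>0$, since otherwise everything below $t$ vanishes. The number $J$ of its children satisfies $\log J\le2^{k+L}$.

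Apply Lemma \ref{l3} to $(\pm Z_b)$, with $b$ running over these children. Since $|\bar g_b|\le B_t$ and $|\hat\xi|\le m$, we may take
\[
B=3m^{-4}2^{-k/2}\Delta_t,\qquad\sigma=C\Delta_t,\qquad\vartheta=2^{k/2+L}/\Delta_t,\qquad y=2^kx,\quad x\ge2 .
\]
Then $\vartheta B\le1$, and the four error terms add up to at most $Cx\omega_t$.

It remains to compare the Gaussian vector $N$ of that lemma with $(G(g_b))$. The derivative of the map $z\mapsto z\chi(|z|/B_t)$ on $\R^2$ is $\chi\,\Id$ plus a matrix of norm at most $1/\log m$. Integrating along a segment gives
\[
\bar g_b(w)-\bar g_{b'}(w)=\upsilon(w)\{g_b(w)-g_{b'}(w)\}+\upsilon'(w),
\]
where $\upsilon(w)\in[0,1]$ is a scalar and $|\upsilon'|\le|g_b-g_{b'}|/\log m$. By \eqref{score} and $\log m\asymp4^L$,
\[
\E(N_b-N_{b'})^2\le\E(G(g_b)-G(g_{b'}))^2+C4^{-L}\Delta_t^2 .
\]
By (F2), $\E\max_b(N_b+\lambda_b)\le\lambda_t+C\omega_t$. Combining this with (F3) for $(\pm G(g_b))$, we find that each of the inequalities
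\begin{equation}\label{node}
\max_b(\pm Z_b+\lambda_b)\le\lambda_t+Cx\omega_t,\qquad\max_b(\pm G(g_b)+\lambda_b)\ge\lambda_t-Cx\omega_t
\end{equation}
fails with probability at most $2e^{-2^kx}$.

The probability of a failure at some node is at most $C\sum_k2^{2^k}e^{-2^kx}\le Ce^{-x}$. Thus, for each of the two families in \eqref{node}, the smallest $x\ge2$ that works at all nodes has mean at most $C$. Now use \eqref{node} inductively from the leaves upward. The errors add up along a path, and \eqref{path} gives (i) and (ii).
\end{proof}

\begin{lemma}\label{l5}
Let $b$ run over the children of the root. If $\varphi$ is $1$-Lipschitz for the maximum norm, then
\[
|\E\varphi((Z_b))-\E\varphi((G(f_b1_E)))|\le Cm^{-c}\Gamma .
\]
\end{lemma}

\begin{proof}
The dimension is at most $m$. Convolve $\varphi$ with $N(0,s^2\Id)$, where $s=\Delta_o/m$. This changes $\varphi$ by at most $s\sqrt m$ and makes its third derivatives along Euclidean unit vectors at most $Cs^{-2}$.

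A summand $x$ of $(Z_b)$ satisfies $|x|\le3m^{-7/2}\Delta_o$ and $n_1\E|x|^2\le Cm\Delta_o^2$. Hence $n_1\E|x|^3\le Cm^{-5/2}\Delta_o^3$. A Gaussian vector with the same covariance has third absolute moment at most $C(\E|x|^2)^{3/2}\le C\E|x|^3$. Replacing the summands one at a time, we may therefore replace $(Z_b)$ by a Gaussian vector with the same covariance, at a cost of $Cm^{-1/2}\Delta_o$.

Realize that vector as $(\mathbb G(\bar g_b\cdot\hat\xi))$ and $G(g)$ as $\mathbb G(g\cdot\xi)$, where $\mathbb G$ is the Brownian bridge for the law of one observation. By \eqref{score}, the expected maximal difference between the two vectors is at most $Cm^{-c}\Delta_o\sqrt{\log m}$. Decreasing $c$ absorbs the logarithm.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Let $\bar f_p$ be the sum of the $\bar g_b$ along the path of $f_p$. For a child $b$ of $t\neq o$, the functions $g_b$ and $\bar g_b$ agree where $|g_b|\le B_t/m$. Hence
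\[
\|g_b-\bar g_b\|_1\le m\Delta_t^2/B_t=m^6\omega_t/\sqrt n .
\]
At the root, $\mu(E^c)\le m\Delta_o^2/B_o^2=m^{11}/n$, so $\|f_b1_{E^c}\|_1\le m^6\omega_o/\sqrt n$. At the leaf $t$ of $f_p$, we have $\|f_p-f_t\|_1\le\omega_t\sqrt{m/n}$. Altogether, $\|f_p-\bar f_p\|_1\le Cm^6\Gamma/\sqrt n$.

By the definition of $R$,
\[
\hat\tau^\circ(p)-\tau(p)=n_1^{-1/2}\sum_bZ_b+\int(f_p-\bar f_p)\cdot(\hat\theta-\theta)\,d\mu+\sum_b\{\hat R_b-R(\bar g_b)\}.
\]
Lemmas \ref{l1} and \ref{l2} show that, outside an event of probability $2n^{-3}$,
\begin{equation}\label{lin}
\sup_{p\in A}\Big|\sqrt{n_1}\{\hat\tau^\circ(p)-\tau(p)\}-\sum_bZ_b\Big|\le C\ell^{-3/4}\Gamma .
\end{equation}

(i) Since $|\tau|\le C$, clipping does not increase the error, and the error is always at most $2n$. The exceptional event thus contributes at most $4n^{-3/2}$ to the left side of the assertion.

For $z$ indexed by the children of the root, put $\Phi(z)=\max_b(|z_b|+\lambda_b)$. This function is symmetric, convex and $1$-Lipschitz. By Lemma \ref{l4},
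\[
\sup_{p\in A}\Big|\sum_bZ_b\Big|\le\Phi((Z_b))+\zeta\Gamma/L,\qquad\Phi((G(f_b)))\le\|G_q\|_A+\zeta'\Gamma/L .
\]
For the second inequality, apply Lemma \ref{l4}(ii) with the sign of $G(f_b)$. By \eqref{cov}, $(G(f_b))$ is the sum of the independent vectors $(G(f_b1_E))$ and $(G(f_b1_{E^c}))$. Lemma \ref{l5} and (F1) therefore give
\[
\E\phi(\Phi((Z_b)))\le\E\phi(\Phi((G(f_b1_E))))+Cm^{-c}\Gamma\le\E\phi(\Phi((G(f_b))))+Cm^{-c}\Gamma .
\]
Together with \eqref{lin}, these bounds yield $\E\phi(\sqrt{n_1}\|\hat\tau-\tau\|_A)\le\E\phi(\|G_q\|_A)+C\Gamma/L$. In particular, $\E\sqrt{n_1}\|\hat\tau-\tau\|_A\le C\Gamma$. Since $\sqrt{n/n_1}=1+O(\ell^{-1/2})$ and $L\asymp\log\log n$, part (i) follows.

(ii) Put $\varpi(\delta)=\E\sup|G(f)-G(f')|$, where the supremum is over $f,f'\in F$ with $\|f-f'\|\le\delta$. A tight Gaussian process has uniformly continuous paths in its standard deviation metric (van der Vaart and Wellner 1996, Example 1.5.10). That metric is at most $C\|f-f'\|$, so $\varpi(\delta)\to0$ as $\delta\to0$ by dominated convergence.

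Every child $b$ of the root has $\Delta_b\le\delta_n:=C_0\Gamma2^{-L/2}$. Taking expectations in Lemma \ref{l4}(ii) gives $\lambda_b\le\varpi(\delta_n)+C\Gamma/L\to0$. Let $b(p)$ be the child of the root that contains $f_p$. By Lemma \ref{l4}(i) and \eqref{lin}, $\sqrt{n_1}\{\hat\tau^\circ(p)-\tau(p)\}=Z_{b(p)}+o_P(1)$ uniformly in $p$. In the expectation of a bounded Lipschitz function on $l_\infty(A)$, Lemma \ref{l5} lets us replace $Z_{b(p)}$ by $G(f_{b(p)}1_E)$. Finally,
\[
\E\sup_{p\in A}|G(f_{b(p)}1_E)-G(f_p)|\le\varpi(\delta_n)+\E\sup_{f\in F}|G(f1_{E^c})| .
\]
The set $F$ is totally bounded, because $\Gamma<\infty$. By (F1), the last term is at most $\varpi(\delta)+\sum_f\E|G(f1_{E^c})|$, where $f$ runs over a fixed finite $\delta$-net of $F$. The sum tends to zero, since $\mu(E^c)\to0$. Let $n\to\infty$ and then $\delta\to0$. Clipping is inactive with probability tending to one, and part (ii) follows.

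(iii) In this case, the pilot design and all the auxiliary designs have uniformly bounded densities with respect to $q$. Rejection sampling from the $\lceil n/\sqrt\ell\rceil$ spare draws produces the required $3n/\ell$ independent draws, except with probability at most $n^{-3}$. Report zero on the exceptional event. This changes the bound in (i) by $O(n^{-3/2})$ and does not affect (ii). \qed

\subsection{Proofs of Theorem \ref{t2} and Corollary \ref{c1}}

\begin{proof}[Proof of Theorem \ref{t2}]
The entries of $\hat\eta\hat\eta^\top$ are bounded by $m^2$, and each arm of each cell has an expected count of at least $cn^{3/8}$. We use Lemma \ref{l1} and the inequalities of Bernstein and Hoeffding. With probability at least $1-2n^{-3}$, every $\hat M_d(w)$ is within $m^{-c}$ of the average of $M_d$ over the cell of $w$. On this event, $c\,\Id\preceq\hat M_d\preceq C\,\Id$. Hence, with $\delta=C(m^{-c}+\osc_n(M))\le C$,
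\begin{equation}\label{sand}
(1+\delta)^{-1}M_d(w)\preceq\hat M_d(w)\preceq(1+\delta)M_d(w)\quad\text{for all }(d,w).
\end{equation}
By \eqref{cov} and (F1), $\rho(q;\hat M)$ and $\rho(q)$ are within a factor $(1+\delta)^{1/2}$ of each other, for all $q$ simultaneously. Thus $\rho(\hat q)\le(1+\delta)(1+1/n)\kappa$, and $\Gamma(\hat q)\le C\kappa$ by \eqref{equiv}.

Condition on the first stage and apply Theorem \ref{t1}(i) with $\phi(y)=y$, the design $\hat q$, and $n-2\lfloor\sqrt n\rfloor$ draws. This is permitted because the constants there do not depend on the design. The exceptional event contributes at most $4n^{-3/2}$, which is absorbed because $\kappa\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Condition on a first stage that satisfies \eqref{sand}, where now $\delta\to0$. Let $c^*$ be the $1-\alpha$ quantile of $\|G_{\hat q}\|_A$ under $M$. By (F1), $\hat c/c^*\to1$, so that $\sqrt n\,\hat\delta\ge(1+\varsigma/2)c^*$ for large $n$. Markov's inequality gives $\hat c\le C\kappa/\alpha$.

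The median of $\|G_{\hat q}\|_A$ is at least a constant multiple of the largest standard deviation of the process. By (F3), it is then at least a constant multiple of the mean. Hence $c^*\ge c\,\Gamma(\hat q)$. Theorem \ref{t1}(i) with $\phi(y)=\min\{(y-c^*)_+,\varsigma c^*/4\}$ gives
\[
P\{\|\hat\tau^*-\tau\|_A>\hat\delta\}\le\alpha+C/(\varsigma\log\log n).
\]
When $\|\hat\tau^*-\tau\|_A\le\hat\delta$, both inclusions follow from the triangle inequality.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

All quantities are evaluated at $K_0$ unless indicated otherwise. Constants denoted by $C'$ may also depend on $K_0$ and on the submodel.

\medskip
\noindent\emph{Step 1. Finite-dimensional approximations of $\rho$.} Let $\psi=(\psi^V_d,\psi^Y_d)_{d=0,1}$ be four functions of $x$ that are polynomial on each cube. Put $\epsilon=Y-\beta_D(X)$ and
\[
s_\psi=s_\psi^V+\psi_D^Y(X)\,\epsilon/\sigma_D^2(X),\qquad s^V_\psi=\psi_D^V(X)-\E[\psi_D^V(X)|S].
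\]
Define
\[
\dot\tau_\psi(p)=\int\E\big[(\beta_1-\beta_0)(X)\,s_\psi^V+(\psi_1^Y-\psi_0^Y)(X)\,\big|\,S=s\big]\,p(ds).
\]
Fix a sequence $\psi_1,\psi_2,\dots$ that spans all such $\psi$. For an integer $J$ and a finite set $A_0\subset A$, let $\dot\tau$ be the matrix $(\dot\tau_{\psi_j}(p))_{p\in A_0,j\le J}$. Let $\mathcal I(q)=(\E_qs_{\psi_j}s_{\psi_k})_{j,k\le J}$. With $N$ standard normal in $\R^J$, put
\[
\rho_{A_0,J}(q)=\E\,\big|\dot\tau\,(\mathcal I(q)+\Id/J)^{-1/2}N\big|_\infty .
\]
By Assumption \ref{a3}, $\E[s_\psi s_{\psi'}|S=s]$ is continuous in $s$. So $\rho_{A_0,J}$ is continuous on the set of designs, which is compact in the weak topology.

We claim that $\rho_{A_0,J}(q)$ increases to $\rho(q)$ as $A_0$ and $J$ increase. For $v\in\R^{A_0}$, the linear combination with coefficients $v$ of the Gaussian vector above has variance
\[
\sup_{z\in\R^J}\{2v^\top\dot\tau z-z^\top\mathcal I(q)z-|z|^2/J\}.
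\]
This increases with $J$, which gives monotonicity by (F1). Its limit is
\begin{equation}\label{dual}
\sup_\psi\Big\{2\sum_pv_p\dot\tau_\psi(p)-\E_qs_\psi^2\Big\}.
\end{equation}

Suppose that $q$ covers $A$. Then \eqref{eta}, \eqref{change} and $\gamma_{1-d}=(a_d-1)\gamma_d$ give $\dot\tau_\psi(p)=\E_q[(f_p\cdot\xi)s_\psi]$. Each $f_p\cdot\xi$ is the sum of a function of $(D,X)$ with mean zero given $S$ and a function of $(D,X)$ multiplied by $\epsilon$. It therefore lies in the $L_2$ closure of the $s_\psi$. Thus \eqref{dual} equals $\Var\sum_pv_pG_q(p)$, and the claim follows in this case.

Conversely, suppose that \eqref{dual} is finite for $A_0=\{p\}$ and $v_p=1$. Take $\psi_d^Y=\psi(w)$ for one arm $d$, and set the other three functions to zero. We get $|\int\psi\,d(p_0+p_1)|\le C'(\int\psi^2dq_d)^{1/2}$ for all polynomials, and hence for all continuous $\psi$. So $p_0+p_1$ has a square integrable density with respect to both $q_0$ and $q_1$. It then has one with respect to $\mu$, and so do $p_0$ and $p_1$. Therefore, if $q$ does not cover $A$, some variance diverges. This proves the claim.

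As a supremum of continuous functions, $\rho$ is lower semicontinuous, and (i) follows. For $\kappa'<\kappa$, the compact sets $\{q:\rho_{A_0,J}(q)\le\kappa'\}$ form a decreasing directed family with empty intersection. One of them must be empty. Hence
\begin{equation}\label{swap}
\sup_{A_0,J}\ \min_q\rho_{A_0,J}(q)=\kappa .
\end{equation}

\medskip
\noindent\emph{Step 2. A submodel.} Fix $A_0$, $J$ and $\iota\in(0,1)$. Let $\epsilon'$ be $\epsilon$ clipped at a large constant and then centered given $(D,X)$. Put $\epsilon''=\epsilon'/\E[\epsilon\epsilon'|D,X]$. By the moment bound and the positivity of $\sigma_d^2$, we can choose the constant so that $\epsilon''$ is bounded and
\[
\E[\epsilon''|D,X]=0,\qquad\E[\epsilon\epsilon''|D,X]=1,\qquad\E[\epsilon''^2|D,X]\le(1+\iota)/\sigma_D^2(X).
\]
Let $s^V=(s^V_{\psi_j})_{j\le J}$ and $s^Y=(\psi^Y_{j,D}(X)\epsilon'')_{j\le J}$. For small $t\in\R^J$, let $K_t$ have density $(1+t^\top s^V)(1+t^\top s^Y)$ with respect to $K_0$.

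Under $K_t$, the density $\gamma_d$ is multiplied by $1+t^\top s^V$, and $\beta_d$ is shifted by the polynomial $\sum_jt_j\psi^Y_{j,d}$. Since $\gamma_d$ is H\"older of order $s_1$, the functions $e_d$, $\beta_d$ and $\theta_d$ change by $O(|t|)$ in their respective H\"older norms. Thus $K_t\in\mathcal U_\delta$ for small $t$. On $A_0$, we have $\tau_{K_t}=\tau_{K_0}+\dot\tau t+O(|t|^2)$.

\medskip
\noindent\emph{Step 3. The lower bound.} Take any sequence of schemes, and let $q_n$ be the empirical distribution of the strata. The selection rules and any randomization do not depend on $K$, so they cancel from likelihood ratios. Put
\[
\bar s_n=\frac1{\sqrt n}\sum_i(s_i^V+s_i^Y),\qquad\mathcal J_n=\frac1n\sum_i\E[s^Vs^{V\top}+s^Ys^{Y\top}|S=S_i]\preceq(1+\iota)\mathcal I(q_n).
\]
The scores are bounded martingale differences under $K_0$. By a Taylor expansion and Chebyshev's inequality, the likelihood ratio of $K_{z/\sqrt n}$ to $K_0$ equals $\mathcal L_n(z)e^{o_P(1)}$, where
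\[
\mathcal L_n(z)=\exp(z^\top\bar s_n-z^\top\mathcal J_nz/2).
\]
By the Azuma--Hoeffding inequality, the likelihood ratio and $\mathcal L_n(z)$ both have bounded second moments. Their difference therefore tends to zero in $L_1$. These statements hold uniformly over bounded $z$.

Let $\Pi=N(0,J\,\Id)$. The measure $\mathcal L_n(z)\Pi(dz)$ is a multiple $\mathcal Z_n$ of a normal distribution $\Pi_n$, with covariance $(\mathcal J_n+\Id/J)^{-1}\preceq J\,\Id$ and mean of norm at most $J|\bar s_n|$. Let $\varphi(y)=\min\{|y|_\infty,R_0\}$ on $\R^{A_0}$. By (F1), if $R_0$ is large enough, then for every $y$,
\begin{equation}\label{post}
\int\varphi(y-\dot\tau z)\,\Pi_n(dz)\ge(1+\iota)^{-1/2}\rho_{A_0,J}(q_n)-\iota .
\end{equation}

Choose $R_1$ with $\Pi\{|z|>R_1\}\le\iota/2$. Next choose $R_2$ so that $\mathcal E_n=\{|\bar s_n|\le R_2\}$ has probability at least $1-\iota/2$ under $K_{z/\sqrt n}$, for all $|z|\le R_1$ and all large $n$. This is possible because $\E_{K_0}|\bar s_n|^2\le C'$ and the likelihood ratios have bounded second moments. Then $\E_{K_0}[1_{\mathcal E_n}\mathcal Z_n]\ge1-\iota-o(1)$. Finally, choose $R_3$ so that $R_0\Pi_n\{|z|>R_3\}\le\iota$ on $\mathcal E_n$.

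For any estimator $T_n$, let $y_n$ be $\sqrt n(T_n-\tau_{K_0})$ restricted to $A_0$. The maximal risk is at least the average risk over $|z|\le R_3$. Hence
\begin{align*}
\sup_{K\in\mathcal U_\delta}\sqrt n\,\E_K\|T_n-\tau_K\|_A
&\ge\E_{K_0}\Big[1_{\mathcal E_n}\mathcal Z_n\int_{|z|\le R_3}\varphi(y_n-\dot\tau z)\,\Pi_n(dz)\Big]-o(1)\\
&\ge(1-\iota)\Big\{(1+\iota)^{-1/2}\min_q\rho_{A_0,J}(q)-2\iota\Big\}_+-o(1),
\end{align*}
by \eqref{post}. Let $n\to\infty$, then $\iota\to0$, and apply \eqref{swap}. This proves the first inequality in (ii).

For (iii), intersect $\mathcal E_n$ with the event $\{\rho_{A_0,J}(q_n)\ge\rho_{A_0,J}(q)-\iota\}$. Its probability tends to one under $K_0$ by continuity, and uniformly over bounded $z$ under $K_{z/\sqrt n}$ by the second moment bound. The same argument gives the lower bound $\rho_{A_0,J}(q)$, and Step 1 then gives $\rho(q)$.

\medskip
\noindent\emph{Step 4. The upper bound.} We may assume $\kappa<\infty$. For $K\in\mathcal U_\delta$, the functions $a_d$, $\beta_d$ and $\theta_d$ are uniformly within $C\delta$ of their values at $K_0$. So are the matrices $M_d$. For small $\delta$, it follows that $K$ satisfies Assumption \ref{a2} and that $\kappa_K\le(1+C\delta)\kappa$, by (F1). Also, $\osc_n(M_K)\le\osc_n(M_{K_0})+C\delta$. The function $M_{K_0}$ is continuous by Assumption \ref{a3}, so Theorem \ref{t2} gives the last inequality in (ii). \qed

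\end{document}
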